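# Removing the Bias of Latent Diffusion Posterior Sampling via the Choice of Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Many autoencoders with a standard Gaussian latent generate the same images. They share every posterior, but diffusion posterior sampling (DPS) behaves differently in their latent spaces. We ask how far the choice of autoencoder alone can reduce its bias. At half the usual guidance weight, continuous-time latent DPS samples the latent posterior of every noisy linear inverse problem if and only if the decoder ignores the length of its input. One extra latent coordinate suffices to build such a decoder. Among $L$-Lipschitz decoders, the least bias is $\exp(-L^{2+o(1)})$ under a mild asymmetry condition on the data. Among invertible autoencoders of distortion $L$, it is $L^{-\Theta(1)}$ in latent dimension at least two. All constructions are explicit and independent of the measurements.

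## 1 Introduction

DPS [1] solves inverse problems by adding to a reverse diffusion the gradient of the measurement loss at the current denoised estimate. Rout et al. [2] carried this method to latent diffusion models. They proved exact recovery in a linear model with a Gaussian latent, when the measurements determine the image. Their analysis starts by exhibiting one minimizer of the variational autoencoder (VAE) objective [2, Proposition 3.5].

That minimizer is far from unique. Any bijection that preserves the Gaussian measure can be inserted between the latent and the decoder, a symmetry familiar from nonlinear ICA [3]. This changes neither the generated images nor the posterior, but it changes the gradients that DPS follows. When the posterior is not a point mass, DPS is generally biased. We therefore ask: *can the autoencoder be chosen, once and for all measurements, so that the bias disappears?*

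Earlier work on this bias holds the generative model fixed. Porteous et al. [4] express it by a Feynman–Kac formula, and Moroy et al. [5] calibrate the guidance weights. Other methods change the sampler by adding particles [6], correctors [7], a smoothed latent likelihood [8], or anisotropic latent guidance [9]. We keep the sampler and vary the autoencoder. We know of no earlier characterization of the decoders for which latent DPS is exact, or of a lower bound on its bias that holds for all Lipschitz decoders.

**Contributions.**

(i) We show that, at weight $1/2$, latent DPS is exact in latent space precisely for scale-invariant decoders (Theorem 3.3).

(ii) We determine the least bias of $L$-Lipschitz decoders up to logarithmic factors in the exponent. The lower bound holds at every fixed weight (Theorem 3.4).

(iii) We show that bi-Lipschitz reparametrizations of a VAE minimizer are never exact. In dimension at least two, distortion polynomial in $1/\varepsilon$ is necessary and sufficient for bias $\varepsilon$ (Theorem 3.5).

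## 2 Background and Method

**Notation:** The standard Gaussian measure on $\mathbb R^k$ is $\gamma$, and $\varphi_t$ is the density of $\mathcal N(0,tI_k)$. We write $B_t$ for Brownian motion started at $0$, and $\sharp$ for pushforward. A *decoder* is a Borel map $\mathcal D$ from $\mathbb R^k$ to the unit ball of $\mathbb R^d$. A map $g$ is *scale-invariant* if $g(sz)=g(z)$ for all $s>0$.

We observe $y=\mathcal Ax+n$ with $n\sim\mathcal N(0,I)$, having absorbed the noise level into $\mathcal A$ and $y$. Put
$$V(x)=\tfrac12|y-\mathcal Ax|^2 .$$
For a prior $p=\mathcal D\sharp\gamma$, the posterior $p(\cdot\mid y)$ is proportional to $e^{-V}p$. The *latent posterior* is proportional to $e^{-V\circ\mathcal D}\gamma$.

### 2.1 Method

We study the latent extension of DPS from [2], that is, their Algorithm 2 without the gluing step. As in their theory, the latent prior is $\gamma$, so the score is $-z$ at every noise level.

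Let $\beta_i$ be the noise schedule, $\alpha_i=1-\beta_i$ and $\bar\alpha_i=\prod_{j\le i}\alpha_j$. The denoised latent is $\hat z_i=\sqrt{\bar\alpha_i}\,z_i$, and one step reads
$$z_{i-1}=\sqrt{\alpha_i}\,z_i+\sqrt{\beta_i}\,\epsilon_i-w\frac{\beta_i}{\sqrt{\alpha_i}}\nabla_{z_i}V(\mathcal D(\hat z_i)),\qquad \epsilon_i\sim\gamma .$$
Here $w>0$ is the guidance weight. Inserting the DPS approximation into the conditional reverse SDE gives $w=1$.

With $h_i=\bar\alpha_{i-1}-\bar\alpha_i$, multiplying the step by $\sqrt{\bar\alpha_{i-1}}$ gives
$$\hat z_{i-1}=\hat z_i-wh_i\nabla(V\circ\mathcal D)(\hat z_i)+\sqrt{h_i}\,\epsilon_i .$$
This is an Euler scheme in the time $t=\bar\alpha_i$. We analyze its continuous-time, infinite-horizon form,
$$dX_t=-w\nabla(V\circ\mathcal D)(X_t)\,dt+dB_t,\qquad X_0=0,\tag{1}$$
whose output is $\mathcal D(X_1)$. The density of $X_t$ is $\rho_t=mf_t$, where
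$$m=e^{-2wV\circ\mathcal D},\qquad m\,\partial_tf=\tfrac12\operatorname{div}(m\nabla f),\qquad \rho_0=\delta_0.\tag{2}$$
Equation (2) does not differentiate the decoder. We use it to define the sampler when $\mathcal D$ is not Lipschitz (see Fact A.1).

The bias is already visible in the linear model of [2]. Suppose a standard Gaussian coordinate is observed to be $y\ne0$, with noise variance $\sigma^2$. The posterior is $\mathcal N((1-v)y,v)$ with $v=\sigma^2/(1+\sigma^2)$. With $a=w/\sigma^2$, equation (1) returns
$$\mathcal N\Big((1-e^{-a})y,\ \frac{1-e^{-2a}}{2a}\Big).$$
Equality would force $\sinh a=a$, so no weight is correct.

## 3 Theoretical Results

We treat three classes of decoders, from the least constrained to the most. The proofs are in Appendix A.

### 3.1 Problem Setup

We replace the linear data model of [2] by a bounded nonlinear one.

**Assumption 3.1.** The prior $p$ is the law of $G(u)$, where $u$ is uniform on $[0,1]^l$ and $G$ is a smooth bi-Lipschitz map from $[0,1]^l$ into the unit ball of $\mathbb R^d$.

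**Assumption 3.2.** The convex hull of the support of $p$ has no centre of symmetry.

Assumption 3.2 is used only for the lower bound in Theorem 3.4.

Fix $R\ge1$. For a decoder with $\mathcal D\sharp\gamma=p$, define the *bias*
$$b_w(\mathcal D)=\sup_{\|\mathcal A\|\le R,\ |y|\le R}\mathrm{TV}\big(\mathrm{Law}(\mathcal D(X_1)),\ p(\cdot\mid y)\big).$$
Constants $c,C>0$ may change from line to line. They may depend on $G,k,d,R$ and $w$, but never on $L$. The decoders we construct do not depend on $R$.

### 3.2 Posterior Sampling using Scale-Invariant Decoders

**Theorem 3.3** (Exact Posterior Sampling). *For any decoder $\mathcal D$ and $w=1/2$, the following are equivalent.*

*(a) For every $\mathcal A$ and $y$, the law of $X_1$ is the latent posterior.*

*(b) $\mathcal D$ agrees almost everywhere with a scale-invariant map.*

*If (b) holds, then for every $w>0$ the law of $X_1$ is proportional to $e^{-2wV\circ\mathcal D}\gamma$. Under Assumption 3.1, there is a scale-invariant decoder with $k=l+1$ and $\mathcal D\sharp\gamma=p$.*

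The implication from (b) to (a) has a simple explanation. Denoising a Gaussian latent only rescales it, and a scale-invariant decoder does not notice. The reverse diffusion then becomes latent Langevin dynamics, a known method for inverse problems [10]. Normalized latents are also familiar [11]. The main content of the theorem is that no other decoder has property (a).

A nonconstant scale-invariant decoder is discontinuous at the origin. We next find the cost of removing that discontinuity.

### 3.3 Posterior Sampling using Lipschitz Decoders

**Theorem 3.4** (Least Bias of Lipschitz Decoders). *Let Assumption 3.1 hold, fix $k\ge l$, and let $L$ be sufficiently large.*

*(a) Some $L$-Lipschitz decoder with $\mathcal D\sharp\gamma=p$ has $b_{1/2}(\mathcal D)\le e^{-cL^2}$.*

*(b) If Assumption 3.2 holds, then for each fixed $w>0$, every $L$-Lipschitz decoder with $\mathcal D\sharp\gamma=p$ has*
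$$b_w(\mathcal D)\ge e^{-CL^2\log^3L}.$$

Part (b) concerns the law of the image, so a many-to-one decoder cannot hide the error in its fibres. The proof continues the output law analytically to *negative* noise precision. There the likelihood becomes a barrier that the sampler is unlikely to cross.

### 3.4 Posterior Sampling using Minimizers of the VAE Objective

Now take $k=l$, as in [2]. The objective there is
$$\mathbb E_{x\sim p}|\mathcal D(\mathcal E(x))-x|^2+\lambda\,\mathrm{KL}(\mathcal E\sharp p\,\|\,\gamma).$$
Let $\Phi$ apply the Gaussian distribution function to each coordinate. Then $\mathcal D_*=G\circ\Phi$ and $\mathcal E_*=\Phi^{-1}\circ G^{-1}$ have zero loss. So does $(T^{-1}\circ\mathcal E_*,\ \mathcal D_*\circ T)$ for every $\gamma$-preserving bijection $T$. Up to null sets these are all the minimizers, as one sees by taking $T=\mathcal E_*\circ\mathcal D$.

For these pairs $\mathcal E\circ\mathcal D$ is the identity, so the goodness penalty of [2] vanishes. Thus (1) also describes their GML-DPS algorithm. Let $\mathcal T_L$ be the set of $\gamma$-preserving bijections $T$ such that $T$ and $T^{-1}$ are $L$-Lipschitz.

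**Theorem 3.5** (Least Bias of Optimal Autoencoders). *Let Assumption 3.1 hold with $k=l\ge2$. For all $L\ge1$,*
$$cL^{-C}\ \le\ \inf_{T\in\mathcal T_L}b_{1/2}(\mathcal D_*\circ T)\ \le\ CL^{-c}.$$
*The upper bound is achieved by smooth maps that depend only on $k$ and $L$ and equal the identity outside a compact set. The lower bound also holds for $k=1$.*

For $k=1$, the only continuous choices of $T$ are $\pm\mathrm{id}$, so the least bias is a positive constant.

These results have three consequences. **Training loss:** autoencoders with the same, optimal loss can have very different biases. **Guidance weight:** with a scale-invariant decoder, the usual weight $w=1$ counts every measurement twice. **Invertibility:** the failure of plain latent DPS is attributed in [2] to a many-to-one encoder. A many-to-one *decoder* helps, improving the best rate from polynomial to $\exp(-L^{2+o(1)})$.

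## 4 Conclusion

With a Gaussian latent, the bias of latent DPS can be removed without changing the image distribution or adding steps to the sampler. Scale invariance removes it entirely. Lipschitz decoders and invertible autoencoders approach exactness at very different rates.

**Limitations.** The results concern continuous time, constant weight, bounded images and noisy measurements. They do not cover the gluing term or non-Gaussian latent priors, and we report no experiments. The characterization in Theorem 3.3 and the lower bound in Theorem 3.5 are proved only for $w=1/2$. The two exponents in Theorem 3.5 do not match. The constants deteriorate with dimension and with $R$, so we claim no efficient worst-case sampler; see [12] for the obstruction.

## A Technical Proofs

**Heat kernels.** We use the following classical result [13, 14].

**Fact A.1.** *Let $m$ be measurable with $e^{-M}\le m\le e^M$. The operator $(2m)^{-1}\operatorname{div}(m\nabla\cdot)$ generates a conservative Markov semigroup, symmetric in $L^2(m\,dz)$. Its kernel $q_t$ with respect to $m\,dz$ is locally Hölder continuous for $t>0$, and*
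$$C^{-1}\varphi_{t/C}(z-z')\le q_t(z,z')\le C\varphi_{Ct}(z-z').$$
*The constant $C$ and the Hölder estimates depend only on $k$ and $M$.*

By the solution of (2) we mean $f_t=q_t(0,\cdot)$. For Lipschitz $\mathcal D$, this gives the law of (1).

We also use a simple identity. If $m_0$ is bounded and scale-invariant, and $g\nabla\varphi_t$ is smooth and rapidly decaying, then
$$\int m_0\operatorname{div}(g\nabla\varphi_t)\,dz=0.\tag{3}$$
Indeed, the vector field is radial, so in polar coordinates the integral along each ray vanishes.

**Hermite expansions.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. Let $\Pi_n$ project onto the Hermite polynomials of degree $n$, and put
$$\|g\|_{(s)}^2=\sum_n(1+n)^s\|\Pi_ng\|^2 .$$
Then $\|g\|_{(1)}^2=\|g\|^2+\|\nabla g\|^2$, and $\|\cdot\|_{(-1)}$ is its dual norm. We write $g^t(z)=g(\sqrt t\,z)$ for dilations.

### A.1 A Rigidity Lemma

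For bounded $\psi$ and $n\ge1$, define
$$r_n=\Pi_n\psi-\frac n2\int_0^1t^{n/2-1}\Pi_n\psi^t\,dt,\qquad \delta^2=\sum_{n\ge1}(1+n)\|r_n\|^2 .$$
The $r_n$ will be the Hermite components of the first-order bias when the pixel $\psi$ is weakly observed.

**Lemma A.2.** *Let $|\psi|\le1$. If $\delta=0$, then $\psi$ agrees almost everywhere with a scale-invariant function. If $\psi$ is $L$-Lipschitz with $L\ge1$, then $\|\psi-\psi(\cdot/2)\|^2\le CL^2\delta^c$.*

*Proof.* We may assume $\delta\le1$. Let $\chi=z\cdot\nabla\psi$ as a distribution, so that $\chi^t=2t\,\partial_t\psi^t$. From
$$\langle\chi^t,g\rangle=-\langle\psi^t,\ z\cdot\nabla g+(k-|z|^2)g\rangle$$
we get $\|\chi^t\|_{(-1)}\le C$ for all $t$. Integration by parts in $t$ gives
$$r_n=\frac12\int_0^1t^{n/2-1}\Pi_n\chi^t\,dt.\tag{4}$$

*Step 1: dilations.* Put $\kappa=(k+2)/4$. We claim that
$$\|g^t\|_{(-1)}\le2t^{-\kappa}\|g\|_{(-1)},\qquad 0<t\le1.\tag{5}$$
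The adjoint of the dilation sends $h$ to $\tilde h=h(\cdot/\sqrt t)\,\varphi_t/\varphi_1$. A change of variables gives
$$\|\tilde h\|_{(1)}^2=t^{-k/2}\int\Big(h^2+t^{-1}|\nabla h-(1-t)zh|^2\Big)e^{-(1-t)|z|^2/2}\,d\gamma .$$
Since $(1-t)^2|z|^2e^{-(1-t)|z|^2/2}\le1$, this is at most $3t^{-2\kappa}\|h\|_{(1)}^2$. Duality gives (5).

*Step 2: high degrees.* The operator $z\cdot\nabla-\Delta$ multiplies Hermite polynomials of degree $n$ by $n$. Hence
$$\Delta\Pi_{n+2}\chi^t=(2t\partial_t-n)\Pi_n\chi^t .$$
Inserting this in (4) and integrating by parts,
$$\Delta r_{n+2}=\Pi_n\chi-(n+1)\int_0^1t^{n/2}\Pi_n\chi^t\,dt .$$
Using (4) once more, we obtain
$$\Pi_n\chi=\Delta r_{n+2}+2(n+1)r_n-(n+1)\int_0^1t^{n/2-1}(1-t)\Pi_n\chi^t\,dt.\tag{6}$$

Choose $n_0\ge4\kappa$ with $\sum_{n\ge n_0}(32/n)^2\le1/4$. Write $\chi=P+\xi$, where $P=\sum_{n<n_0}\Pi_n\chi$. Dilation preserves polynomial degree, so $\Pi_n\chi^t=\Pi_n\xi^t$ for $n\ge n_0$. For these $n$,
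$$(n+1)\int_0^1t^{n/2-\kappa-1}(1-t)\,dt\le\frac{16}n,\qquad \|\Delta r_{n+2}\|\le\sqrt k\,(n+2)\|r_{n+2}\|.$$
Therefore (5) and (6) yield
$$\frac{\|\Pi_n\chi\|}{\sqrt{1+n}}\le C\sqrt{1+n}\,\big(\|r_n\|+\|r_{n+2}\|\big)+\frac{32}n\|\xi\|_{(-1)} .$$
Take the $\ell^2$ norm over $n\ge n_0$ and absorb the last term. This gives $\|\xi\|_{(-1)}\le C\delta$.

*Step 3: low degrees.* The coefficients of $P$ are bounded, so $\|\xi^t\|_{(-1)}\le C\min(1,\delta t^{-\kappa})$. By (4),
$$\Big\|\int_0^1t^{n/2-1}\Pi_nP^t\,dt\Big\|\le C\delta^c,\qquad 1\le n<n_0 .$$
These integrals define a linear map on polynomials of degree below $n_0$. Its kernel consists of the constants: for a polynomial $P$ of degree exactly $n\ge1$, the $n$th integral is $\Pi_nP/n\ne0$. The space is finite-dimensional, so $\|\chi-a\|_{(-1)}\le C\delta^c$ for some constant $a$.

If $\delta=0$, then $2t\,\partial_t\int\psi^t\,d\gamma=a$. Since $\psi$ is bounded, $a=0$. Thus $\chi=0$, which proves the first claim.

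If $\psi$ is $L$-Lipschitz, then $|\int\chi^t\,d\gamma|\le L\sqrt{kt}$. By (5), $|a|\le L\sqrt{kt}+Ct^{-\kappa}\delta^c$. Taking $t$ to be a small power of $\delta$ gives $\|\chi\|_{(-1)}\le CL\delta^c$. Now
$$\psi-\psi(\cdot/2)=\int_{1/4}^1\chi^t\,\frac{dt}{2t}$$
has $(-1)$-norm at most $CL\delta^c$ and $(1)$-norm at most $CL$. Its squared $L^2$ norm is at most their product. ∎

### A.2 Proof of Theorem 3.3

**(b) implies (a).** Here $m$ is scale-invariant, so $Z=\int m\varphi_t$ does not depend on $t$. For a test function $g$, (3) gives
$$\int m\big(g\,\partial_t\varphi_t+\tfrac12\nabla g\cdot\nabla\varphi_t\big)=\tfrac12\int m\operatorname{div}(g\nabla\varphi_t)=0 .$$
Thus $\varphi_t$ is a finite-energy solution of the equation in (2) for $t>0$. By uniqueness of such solutions,
$$\varphi_1(z)=\int q_{1-s}(z',z)\,m(z')\varphi_s(z')\,dz',\qquad 0<s<1 .$$
As $s\to0$, the measure $m\varphi_s$ tends weakly to $Z\delta_0$. Hence $\rho_1=m\varphi_1/Z$, which is the stated law for every $w$.

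**(a) implies (b).** Let $\psi$ be the $i$th coordinate of $\mathcal D$. Take $\mathcal Ax=\varepsilon x_i$ and $y=1$. After dropping a constant factor, $m=\exp(\varepsilon\psi-\varepsilon^2\psi^2/2)$.

Let $H$ be a Hermite polynomial of degree $n\ge1$, and set $H_t(z)=t^{n/2}H(z/\sqrt t)$. Then
$$\partial_tH_t=-\tfrac12\Delta H_t,\qquad \operatorname{div}(\varphi_t\nabla H_t)=-\frac nt\varphi_tH_t .$$
Caccioppoli's inequality on balls of radius $\sqrt t$, together with Fact A.1, gives
$$\int_{t/2}^t\int(1+|z|)^j|\nabla f_s|\,dz\,ds\le C_j\sqrt t\qquad(t\le1,\ j\ge0),\tag{7}$$
uniformly in $\varepsilon\le1$. We may therefore test (2) against $H_t$. Since $\int\operatorname{div}(f_t\nabla H_t)=0$, and $\int H_t\rho_t\to0$ as $t\to0$,
$$\int H\rho_1=-\frac12\int_0^1\int(m-1)\operatorname{div}(f_t\nabla H_t)\,dz\,dt.\tag{8}$$

Let $\varepsilon\to0$. By Fact A.1 and Caccioppoli's inequality, along subsequences $f$ converges locally uniformly and $\nabla f$ converges weakly in $L^2_{\rm loc}$. Any limit solves the heat equation, has mass one and is at most $C\varphi_{Ct}$. It is therefore $\varphi_t$. Small times and large $|z|$ contribute uniformly little, by (7) and Fact A.1.

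Divide (8) by $\varepsilon$. By (a), the left side tends to $\langle\psi,H\rangle$. Since $(m-1)/\varepsilon\to\psi$ uniformly, we get
$$\langle\psi,H\rangle=\frac n2\int_0^1t^{n/2-1}\langle\psi^t,H\rangle\,dt .$$
So every $r_n$ vanishes, and Lemma A.2 gives (b).

**Existence.** For $z\in\mathbb R^{l+1}$ and $i\le l$, define $\theta_i\in[0,\pi]$ by $\cos\theta_i=z_i/|(z_i,\dots,z_{l+1})|$. Under $\gamma$ these angles are independent, with continuous distribution functions $F_i$. The decoder
$$\mathcal D(z)=G\big(F_1(\theta_1),\dots,F_l(\theta_l)\big)$$
is scale-invariant and generates $p$. It is locally Lipschitz off the subspace $\{z_l=z_{l+1}=0\}$. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** Extra latent coordinates can be ignored, so take $k=l$. Let $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)$ and $\ell\ge1$. For a standard Gaussian $z_1$, the variable $\Lambda(\ell z_1)$ has density
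$$1+2\sum_{j\ge1}e^{-\pi^2j^2\ell^2/2}\cos(\pi js),\qquad s\in[0,1].$$
Let $F$ be its distribution function, and put $\mathcal D(z)=G(F(\Lambda(\ell z)))$, with $F$ and $\Lambda$ acting on each coordinate. This decoder generates $p$ and is $C\ell$-Lipschitz.

The function $U=V\circ G\circ F\circ\Lambda$ on the torus $\mathbb R^k/2\mathbb Z^k$ takes values in $[0,2R^2]$. The process $Y_s=\ell X_{s/\ell^2}\bmod2$ has generator $\frac12(\Delta-\nabla U\cdot\nabla)$ and invariant law $\nu\propto e^{-U}$. By Fact A.1, its time-one transition density is bounded below, uniformly in $\ell$. Doeblin's argument gives
$$\mathrm{TV}(\mathrm{Law}(Y_{\ell^2}),\nu)\le Ce^{-c\ell^2}.$$

Under the latent posterior, $\ell z\bmod2$ has density proportional to $e^{-U}(1+O(e^{-\pi^2\ell^2/2}))$. Its law is thus also within $Ce^{-c\ell^2}$ of $\nu$. Since $\mathcal D(z)$ is a function of $\ell z\bmod 2$, taking $\ell=cL$ proves (a).

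**Part (b).** For a unit vector $v$, let $\operatorname{mid}(v)$ be the average of the largest and smallest values of $v\cdot x$ on $\operatorname{supp}p$. This is an odd function of $v$. Hence the continuous function
$$x_0\mapsto\max_v\,(\operatorname{mid}(v)-v\cdot x_0)$$
is nonnegative, and it vanishes only at a centre of symmetry of the convex hull. By Assumption 3.2, it is at least $8\tau$ on the unit ball, for some $\tau>0$ depending only on $p$.

Choose $v$ so that $\psi=v\cdot\mathcal D$ satisfies $\psi(0)\le\operatorname{mid}(v)-8\tau$. Put $y_0=\psi(0)+4\tau$ and $W=(\psi-y_0)^2$. Then $|y_0|\le1$ and $|\nabla W|\le4L$.

For real $s$, let $P(s)$ be the probability that $\psi(X_1)>y_0$ when $dX=-ws\nabla W(X)\,dt+dB$ and $X_0=0$. Define
$$Z(s)=\int e^{-s(v\cdot x-y_0)^2}dp,\qquad Z_+(s)=\int_{v\cdot x>y_0}e^{-s(v\cdot x-y_0)^2}dp,\qquad \Psi=ZP-Z_+ .$$

*Step 1: $\Psi$ is small on $[0,1/2]$.* Such an $s$ corresponds to $\mathcal A=\sqrt{2s}\,v^\top$ and $y=\sqrt{2s}\,y_0$. Since $Z(s)\le1$, we have $|\Psi(s)|\le b:=b_w(\mathcal D)$.

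*Step 2: $\Psi$ is entire.* Let $I=\int_0^1\nabla W(B_t)\cdot dB_t$ and $J=\int_0^1|\nabla W(B_t)|^2dt\le16L^2$. Girsanov's theorem gives
$$P(s)=\mathbb E\big[\mathbf 1_{\psi(B_1)>y_0}\,e^{-wsI-w^2s^2J/2}\big].$$
This defines an entire function with $|P(s)|\le\exp(8w^2L^2|\operatorname{Im}s|^2)$. Therefore
$$|\Psi(s)|\le2\exp(4|s|+8w^2L^2|s|^2).\tag{9}$$

*Step 3: $|\Psi(-s_0)|\ge1/2$ for $s_0=C_1\log L$.* Here $C_1$ is a large constant, and $o(1)$ refers to $L\to\infty$, uniformly in $\mathcal D$.

Consider the points of $\operatorname{supp}p$ at which $v\cdot x$ is within $\tau$ of its maximum. By compactness they have $p$-mass at least $c$, uniformly in $v$. Since $y_0\le\operatorname{mid}(v)-4\tau$, they satisfy $v\cdot x>y_0$. Moreover, $(v\cdot x-y_0)^2$ is larger there, by at least $9\tau^2$, than at any point of the support with $v\cdot x\le y_0$. Hence
$$Z_+(-s_0)/Z(-s_0)=1-o(1),\qquad Z(-s_0)\ge1 .$$

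It remains to show that $P(-s_0)=o(1)$. For large $L$ the drift is at most $L^2$. The diffusion has invariant measure $m\,dz$, with $m=e^{2ws_0W}$. Set $h=1/\lceil L^5\rceil$.

By Girsanov's theorem and Pinsker's inequality, the law of $X_h$ is within $o(1)$ of $\mathcal N(0,hI)$ in total variation. That Gaussian gives mass $1-o(1)$ to the ball $|z|\le\tau/L$, on which $W\ge9\tau^2$. After we discard mass $o(1)$, the law of $X_h$ is therefore dominated by
$$h^{-k/2}e^{-18ws_0\tau^2}\,m\,dz .$$
By invariance, the retained part obeys this bound at all later times.

With probability $1-o(1)$, the path stays in $|z|\le2L^2$ and moves by at most $\tau/L$ between consecutive multiples of $h$. On this event, $\psi(X_1)>y_0$ forces $W(X_{jh})\le\tau^2$ for some $1\le j\le1/h$. A union bound gives
$$P(-s_0)\le o(1)+Ch^{-1-k/2}L^{2k}e^{-16ws_0\tau^2}.$$
This is $o(1)$ when $C_1$ is large enough.

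*Step 4: three circles.* Let $g(\zeta)=\Psi((\zeta+\zeta^{-1}+2)/8)$. Step 1 gives $|g|\le b$ on the unit circle. Step 3 gives $|g(-\varrho)|\ge1/2$ for some $1<\varrho\le8s_0+2$. By (9), $|g|\le\exp(CL^2s_0^2)$ on the circle of radius $2\varrho$. Hadamard's three-circles theorem now yields
$$-\log2\le\frac{\log2}{\log(2\varrho)}\log b+CL^2s_0^2 .$$
Hence $\log(1/b)\le CL^2\log^3L$. ∎

### A.4 Proof of Theorem 3.5: Lower Bound

Let $T\in\mathcal T_L$, $\mathcal D=\mathcal D_*\circ T$ and $b=b_{1/2}(\mathcal D)$. Since $\mathcal D$ is injective, total variation is the same in image space and latent space. If $b=0$, run the argument below with an arbitrarily small positive number in its place.

Let $\psi$ be the $i$th coordinate of $\mathcal D$, which is $CL$-Lipschitz. Take $\mathcal Ax=\varepsilon x_i$ and $y=1$, with $\varepsilon\le1/L$. The drift in (1) is $\frac\varepsilon2(1-\varepsilon\psi)\nabla\psi$. Expanding the Girsanov density shows that, in $L^1(\gamma)$,
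$$\frac{\rho_1}{\varphi_1}=1+\frac\varepsilon2K+O(\varepsilon^2L^2),\qquad K(z)=\mathbb E\Big[\int_0^1\nabla\psi(B_t)\cdot dB_t\ \Big|\ B_1=z\Big].$$
The latent posterior has density $1+\varepsilon(\psi-\Pi_0\psi)+O(\varepsilon^2)$ with respect to $\gamma$.

Put $r=\psi-\Pi_0\psi-K/2$. Then $\varepsilon\|r\|_{L^1}\le2b+C\varepsilon^2L^2$, and the choice $\varepsilon=\sqrt b/L$ gives $\|r\|_{L^1}\le CL\sqrt b$. Also $\|r\|_{L^4}\le CL$, by the Burkholder–Davis–Gundy inequality. Interpolating,
$$\|r\|\le CLb^{1/6}.$$

With $H$ and $H_t$ as in Section A.2, the process $H_t(B_t)$ is a martingale. Itô's isometry gives
$$\langle K,H\rangle=\int_0^1\mathbb E[\nabla\psi(B_t)\cdot\nabla H_t(B_t)]\,dt=n\int_0^1t^{n/2-1}\langle\psi^t,H\rangle\,dt .$$
Thus $\Pi_nr=r_n$. By (4), Cauchy–Schwarz and $\|\chi^t\|\le CL$, for every $N\ge1$,
$$\sum_{n>N}(1+n)\|r_n\|^2\le\int_0^1t^{N/2-1}\|\chi^t\|^2\,dt\le\frac{CL^2}N .$$
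Therefore $\delta^2\le CL^2(Nb^{1/3}+1/N)$. Taking $N=\lceil b^{-1/6}\rceil$ gives $\delta\le CLb^{1/12}$. Apply Lemma A.2 and sum over the pixels:
$$\int|\mathcal D(z)-\mathcal D(z/2)|^2\,d\gamma\le CL^Cb^c.\tag{10}$$

Since $T$ preserves $\gamma$, the event $\{|z|\ge c,\ |Tz|\le C\}$ has probability at least $1/2$ for suitable constants. On this event $|Tz-T(z/2)|\ge c/L$. For $|a|\le C$ and any $a'$, Assumption 3.1 gives $|\mathcal D_*(a)-\mathcal D_*(a')|\ge c\min(1,|a-a'|)$. So the left side of (10) is at least $c/L^2$, and $b\ge cL^{-C}$. ∎

### A.5 Proof of Theorem 3.5: Upper Bound

We first show that being close in measure to a scale-invariant weight is enough, however large the derivatives are.

**Lemma A.3.** *Let $m$ and $m_0$ take values in $[e^{-M},1]$. Suppose $m$ is smooth with bounded derivatives and $m_0$ is scale-invariant. Put $Z_t=\int m\varphi_t$ and $e(t)=\int|m-m_0|\,\varphi_{C_0t}$. Then the solution of (2) with weight $m$ satisfies*
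$$\mathrm{KL}(\rho_1\,\|\,m\varphi_1/Z_1)\le Ce(1)+C\int_0^1t^{c-1}e(t)\,dt ,$$
*where $c,C,C_0$ depend only on $k$ and $M$.*

*Proof.* Put $h=f_t/\varphi_t$ and $Z=\int m_0\varphi_t$. The latter does not depend on $t$. Define
$$J(t)=\int\rho_t\log h+\log Z,\qquad I(t)=\int\rho_t|\nabla\log h|^2 .$$
Fact A.1 gives $J\le C$. For $t>0$, the function $f_t$ is smooth and positive, and it has Gaussian decay together with its derivatives. Differentiating and using (3),
$$J'=-\tfrac12I-\tfrac12\int m\operatorname{div}(h\nabla\varphi_t)=-\tfrac12I-\tfrac12\int(m-m_0)\operatorname{div}(h\nabla\varphi_t).$$
Here
$$\operatorname{div}(h\nabla\varphi_t)=f_t\Big(-\frac{z\cdot\nabla\log h}t+\frac{|z|^2}{t^2}-\frac kt\Big).$$
Young's inequality and Fact A.1 give, for $C_0$ large enough,
$$tJ'\le-\tfrac14tI+C\int|m-m_0|\Big(1+\frac{|z|^2}t\Big)f_t\le-\tfrac14tI+Ce(t).$$

A density factor in $[e^{-M},1]$ worsens the Gaussian log-Sobolev constant by at most $e^M$ [15]. Hence
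$$J+\log(Z_t/Z)=\mathrm{KL}(\rho_t\,\|\,m\varphi_t/Z_t)\le\tfrac12e^MtI .$$
Also $|\log(Z_t/Z)|\le Ce(t)$. Thus $tJ'\le-cJ+Ce(t)$ with $c=e^{-M}/2$. Integrating $(t^cJ)'$ from $t_0$ to $1$ and letting $t_0\to0$ proves the lemma. ∎

We now construct $T$. It exchanges the radius of the latent with a fine digit of an angle, by quarter turns of thin rectangles. Such maps are a standard device in smooth ergodic theory; see [16].

**A quarter turn.** For each integer $N\ge4$, there is a smooth area-preserving diffeomorphism $Q$ of $[0,1]^2$ with the following properties:

- $Q(u,v)=(v,1-u)$ on $[1/N,\,1-1/N]^2$;
- $Q$ is the identity outside $[1/(3N),\,1-1/(3N)]^2$;
- $Q$ and $Q^{-1}$ are $CN$-Lipschitz.

To build it, choose an even integer $q$ with $2^{1/q}(\frac12-\frac1N)\le\frac12-\frac2{3N}$. Describe a point by its $\ell^q$ distance $\varrho$ from the centre and by the fraction $s\in\mathbb R/\mathbb Z$ of area swept clockwise. The area element is a constant multiple of $\varrho\,d\varrho\,ds$, and adding $1/4$ to $s$ is a quarter turn.

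Let $Q$ add $\eta(\varrho)/4$ to $s$. Here $\eta$ is smooth, equals $1$ below $\frac12-\frac2{3N}$, equals $0$ above $\frac12-\frac1{3N}$, and satisfies $|\eta'|\le CN$. The coordinates are bi-Lipschitz on $\frac14\le\varrho\le\frac12$, uniformly in $q$, so all three properties hold.

**The map $T_N$.** Write $z=|z|(\cos\theta,\ \omega\sin\theta)$, with $\theta\in(0,\pi)$ and $\omega\in S^{k-2}$. Under $\gamma$, the variables $|z|$, $\theta$ and $\omega$ are independent. Let $F_1$ and $F_2$ be the distribution functions of $|z|$ and $\theta$. Set
$$u=F_1(|z|),\qquad NF_2(\theta)=j+v,\qquad j\in\{0,\dots,N-1\},\quad v\in[0,1).$$
The map $T_N$ keeps $j$ and $\omega$, and replaces $(u,v)$ by $Q(u,v)$.

The pair $(u,v)$ is uniform and independent of $(j,\omega)$, so $T_N$ preserves $\gamma$. It is the identity near the origin, the axis, the sector boundaries and infinity. It is therefore a smooth diffeomorphism.

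Wherever $T_N$ moves points, both $u$ and $F_2(\theta)$ lie in $[c/N^2,\,1-c/N^2]$. In that region $|z|$, $\sin\theta$, $F_1'$, $F_2'$ and their reciprocals are at most $CN^C$. By the chain rule, $T_N\in\mathcal T_{CN^C}$, with constants depending only on $k$.

**Comparison with a scale-invariant map.** Let $S_Nz$ be the point with radius $F_1^{-1}(v)$ and the same direction as $z$. The map $S_N$ is scale-invariant.

Suppose $u,v\in[1/N,\,1-1/N]$. Then $T_Nz$ and $S_Nz$ have the same radius, the same $\omega$ and the same sector $j$. Thus
$$|T_Nz-S_Nz|\le F_1^{-1}(v)\,\Delta_j ,$$
where $\Delta_j$ is the angular width of sector $j$ and $\sum_j\Delta_j=\pi$. Under $\mathcal N(0,C_0tI)$, the variables $j$ and $v$ are still independent and uniform. The right side therefore has mean at most $\pi\sqrt k/N$.

Under the same law, with $t\le1$, the exceptional events satisfy
$$\mathbb P\big(v\notin[\tfrac1N,1-\tfrac1N]\big)=\frac2N,\qquad \mathbb P\big(u<\tfrac1N\big)\le\frac{Ct^{-k/2}}N,\qquad \mathbb P\big(u>1-\tfrac1N\big)\le CN^{-c}.$$
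The second bound holds because that ball has volume at most $C/N$. The third holds because $|z|\ge c\sqrt{\log N}$ on that event.

Apply Lemma A.3 with $m=e^{-V\circ\mathcal D_*\circ T_N}$, $m_0=e^{-V\circ\mathcal D_*\circ S_N}$ and $M=2R^2$. Since $V\circ\mathcal D_*$ is $C$-Lipschitz,
$$e(t)\le CN^{-c}+C\min\big(1,\ t^{-k/2}/N\big).$$
The relative entropy of $\rho_1$ with respect to the latent posterior is thus at most $CN^{-c}$. Pinsker's inequality gives $b_{1/2}(\mathcal D_*\circ T_N)\le CN^{-c}$.

For large $L$, take the largest $N$ with $CN^C\le L$. For bounded $L$, take $T=\mathrm{id}$ and enlarge $C$. ∎
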